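# The Cost of Linearizing Convex Feasibility for Controllable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wafo Wembe and Saoud certify controlled invariance by a trajectory whose state at time $N$ lies inside the convex hull of its earlier states. The unknown convex weights make this condition bilinear. We determine the cost of replacing it by a linear parametrization of trajectories chosen independently of the plant. We consider controllable linear systems with polytopic constraints around the origin, and measure controllability by a condition number $\kappa$. For symmetric constraints, $N\ge16$, $\kappa\ge N^{100}$ and $1/\kappa\le\varepsilon\le1/2$, the least number of basis sequences that recovers every convex feasible point up to a factor $1-\varepsilon$ is $\Theta(N^3\log^2\kappa)$. We also construct one linear program whose feasible states form a controlled invariant set containing $(1-\varepsilon)S$ for *every* controlled invariant polytope $S$ with at most $N$ vertices. Its size is polynomial in $N$, $1/\varepsilon$, $\log\kappa$, the size of the plant and the asymmetry of the constraints. Eventually periodic trajectories can require length proportional to $\kappa$ for the same guarantee.

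## I. Introduction

A polytope is controlled invariant when each vertex can be steered to a convex combination of the vertices [2]. If both the vertices and the weights are unknown, this condition is bilinear. Wafo Wembe and Saoud [1] take the vertices to be the first $N$ states of one trajectory, so that only one vector of weights remains. This gives a recursively feasible model predictive control (MPC) scheme with no precomputed terminal set. As they point out, the optimization problem is still nonconvex.

Fixing the weights in advance gives a linear program, but may lose feasible points. We ask how many additional trajectory points make up for this loss. The obstacle is that a certificate of length $N$ can describe a transient lasting far longer than $N$ steps, whose decay rate and frequency depend on the weights.

**Related works.** The closest linear formulation is that of Anevlavis, Liu, Ozay and Tabuada [3]. They generate inputs by a fixed linear system and obtain closed-form invariant sets when the inputs are eventually periodic. Section VI shows that their hierarchy can need a level exponential in the bit length of the data to recover a point certified in [1] with $N=4$. Other convex formulations fix a geometric template for the polytope [4], or a shift-invariant basis for the trajectories [5]. Exponentially coarsening time grids are used for approximate MPC in [6]. To our knowledge, no earlier convex program of polynomial size is guaranteed to cover all invariant polytopes with a given number of vertices.

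Spectral filtering provides plant-independent bases of polylogarithmic size for diagonalizable dynamics with real spectrum [7], [8]. Here we must handle complex eigenvalues, nonnormal matrices and hard constraints. The squared logarithm and the geometrically spaced poles in our bounds come from classical rational approximation [9]. We also adapt the invariant polygon method for stochastic eigenvalues [10], [11] and contour estimates for operators with finite peripheral spectrum [12]. The shape of our program, a path followed by branches of different periods, is suggested by Chrobak's normal form for unary automata [13].

For controllable plants with the origin interior to polytopic constraints, our contributions are:

- A lower bound of order $N^3\log^2\kappa$ on the dimension of every plant-independent parametrization that approximately covers the convex feasible points, for $N\ge16$ and $\kappa\ge N^{100}$.
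- An upper bound that matches it when the inverse accuracy and the asymmetry are at most $\kappa$.
- An explicit linear program that covers all controlled invariant polytopes with $N$ vertices up to a factor $1-\varepsilon$, and yields a convex, recursively feasible MPC scheme.

Section II fixes the setting and Section III states the main results. Sections IV and V apply them to MPC and to set computation, and Section VI gives examples. Auxiliary results and complete proofs follow the conclusion.

## II. Preliminaries

### A. Notations

We write $\operatorname{ch}$ for the convex hull; for a matrix, it is the hull of the columns. The norm $\|\cdot\|$ is the $\ell^1$ norm or the induced matrix norm, and $e_i$ is a standard basis vector. A matrix is *stochastic* if it is nonnegative and each column sums to one. The letters $c,C$ denote positive absolute constants that may change between occurrences.

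### B. Linear discrete-time control systems

A *plant* consists of the dynamics and constraints
$$x^+=Ax+Bu,\qquad z=(x,u)\in Z:=X\times U, \tag{1}$$
where $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact polytopes containing the origin in their interiors. Put $E=[I\ \ 0]$ and $F=[A\ \ B]$, so that $Ez=x$ and $Fz=x^+$. A trajectory is *admissible* if all its pairs $z_t$ lie in $Z$.

**Definition 1.** Let $\kappa,\sigma\ge1$. A plant belongs to $\mathcal C(\kappa,\sigma)$ if $-Z\subseteq\sigma Z$ and every point of $\kappa^{-1}X$ can be reached from the origin by an admissible trajectory of $n$ steps.

Every controllable plant belongs to some such class. Symmetric constraints have $\sigma=1$.

### C. Controlled invariance

A set $S\subseteq X$ is *controlled invariant* if each $x\in S$ has an input $u\in U$ with $Ax+Bu\in S$. By convexity, a polytope with at most $N$ vertices is controlled invariant exactly when it equals $\operatorname{ch}(EY)$ for a matrix $Y$ satisfying
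$$FY=EYP,\qquad\text{all columns of }Y\text{ lie in }Z, \tag{2}$$
for some stochastic matrix $P$ of order $N$.

**Definition 2** ([1]). A point $x_0$ is *convex feasible with horizon* $N>n+1$ if some admissible trajectory from $x_0$ satisfies
$$x_N\in\operatorname{Int}\operatorname{ch}\{x_0,\dots,x_{N-1}\}.$$
The set of these points is denoted by $\mathcal F_N$.

Such a trajectory solves (2) with $Y=[z_0\ \cdots\ z_{N-1}]$ and a companion matrix $P$.

## III. Trajectory-Based Certificates with Fixed Weights

Throughout, $N\ge4$ and $0<\varepsilon\le1/2$.

### A. The least dimension of a parametrization

**Definition 3.** A linear space $\mathcal L$ of real sequences is *universal* for $(N,\kappa,\sigma,\varepsilon)$ if the following holds. For every plant in $\mathcal C(\kappa,\sigma)$ and every $x\in\mathcal F_N$, some admissible infinite trajectory from $(1-\varepsilon)x$ has all its state and input coordinates in $\mathcal L$.

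**Theorem 1.**

(i) If $N\ge16$ and $\kappa\ge N^{100}$, every universal space has dimension at least $cN^3\ln^2\kappa$. This remains true if we consider only plants with $n=2$ and require only the states to lie in $\mathcal L$. It also remains true for plants with $n=4$ when only the inputs must lie in $\mathcal L$.

(ii) For all $\kappa,\sigma\ge1$, there is a shift-invariant universal space of dimension at most $CN^3\ln^2(N\kappa\sigma/\varepsilon)$.

In particular, under the conditions of (i), the least dimension is $\Theta(N^3\ln^2\kappa)$ whenever $\sigma\le\kappa$ and $1/\varepsilon\le\kappa$.

**Proof sketch.** The slow modes of a certificate lie near one of about $N^2$ roots of unity. They can approach the unit circle at an angle of order $1/N$, and no smaller angle is possible. Each root carries about $\ln\kappa$ relevant time scales, and each scale requires about $N\ln\kappa$ basis sequences.

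**Corollary 2.** Let $N\ge16$ and $\kappa\ge N^{100}$, and fix a stochastic matrix $Q$ of order $M$. Suppose that, for every planar plant in $\mathcal C(\kappa,1)$ and every $x\in\mathcal F_N$, there is a matrix $W$ with columns in $Z$ such that $FW=EWQ$ and $(1-\varepsilon)x\in\operatorname{ch}(EW)$. Then $M\ge cN^3\ln^2\kappa$.

Taking $Q$ block diagonal, the same bound applies to the total horizon of any fixed list of weight vectors for the scheme of [1].

**Remark 1.** These lower bounds concern parametrizations chosen without knowledge of $(A,B)$. They do not restrict methods that adapt their weights or terminal sets to the plant.

### B. A linear program covering all polytopes with $N$ vertices

Theorem 1(ii) leaves constraints to be checked at infinitely many times. We now give a finite program.

Choose positive integers $T,K,J$. For $0\le k\le KJ$, put $h_k=2^{\lfloor k/K\rfloor}$. Let $p_k=1/h_k$ for $k<KJ$, and let $p_{KJ}=0$.

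The program starts with an ordinary trajectory:
$$z_t=(x_t,u_t)\in Z,\qquad x_{t+1}=Fz_t,\qquad0\le t<T. \tag{3a}$$
For each $q=1,\dots,2N$, it has a branch made of blocks of $q$ steps. For $0\le k\le KJ$ and $0\le r<q$, we require
$$z^q_{k,r}=(x^q_{k,r},u^q_{k,r})\in w_qZ,\qquad x^q_{k,r+1}=Fz^q_{k,r}, \tag{3b}$$
$$x^q_{k,q}=(1-p_k)\,x^q_{k,0}+p_k\,x^q_{k+1,0}. \tag{3c}$$
The last term is absent when $k=KJ$. The branches are joined to the trajectory by
$$x_T=\sum_qx^q_{0,0},\qquad w_q\ge0,\qquad\sum_qw_q=1. \tag{3d}$$

All constraints are linear in the states, the inputs and the numbers $w_q$. Condition (3c) is a convex hull condition with fixed weights. It lets one block stand for about $h_k$ periods of a slowly changing motion.

The program has $M=T+N(2N+1)(KJ+1)$ state-input pairs. Let $\mathcal K$ be the set of $x_0$ for which it is feasible.

**Theorem 3.**

(i) For every plant and all $T,K,J$, the set $\mathcal K$ is convex and controlled invariant. Each solution of (3) gives at most $M$ points whose convex hull is controlled invariant and contains $x_0$.

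(ii) Put $L=\ln(nN\kappa\sigma/\varepsilon)$. There are $T,K,J$, depending only on $n,N,\kappa,\sigma,\varepsilon$, such that
$$M\le n+C\left(N^4L^2+N^{17}(\sigma/\varepsilon)^2L\right) \tag{4}$$
and the following holds. For every plant of state dimension $n$ in $\mathcal C(\kappa,\sigma)$ and every controlled invariant polytope $S$ with at most $N$ vertices,
$$(1-\varepsilon)S\subseteq\mathcal K.$$

**Proof sketch.** By (2), trajectories in $S$ can be generated by a Markov chain with $N$ states. After polynomially many steps, its distribution is a sum of nonnegative, nearly periodic parts. Each part is represented on one branch, with an error in the dynamics that is exponentially small in $J$. Controllability removes this error.

**Remark 2.** As $\kappa\to\infty$ with the other parameters fixed, (4) is $O(N^4\ln^2\kappa)$, within a factor $O(N)$ of the lower bound. We have not optimized the second term. The theorem is a complexity guarantee, and its parameter values are not proposed for practical use.

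## IV. Application to MPC

Given the measured state $x$, minimize a continuous convex function of $z_0,\dots,z_{T-1},x_T$ subject to (3) and $x_0=x$. Then apply $u_0$.

**Proposition 4.** This MPC problem is convex and recursively feasible. For a plant in $\mathcal C(\kappa,\sigma)$, with the parameters of Theorem 3(ii), it is feasible on $(1-\varepsilon)\operatorname{ch}\mathcal F_N$.

The set $\mathcal F_N$ is the feasible region of the bilinear scheme in [1]. The proposition concerns feasibility only, and makes no claim about stability or closed-loop cost.

## V. Computing Invariant Sets

The optimization problem in [1, Section V] maximizes the radius $d$ of an $\ell^1$ ball inside the hull of a convex feasible trajectory. Consider instead
$$\max_{y,d}\ d\qquad\text{subject to}\qquad y\pm de_i\in\mathcal K,\quad i=1,\dots,n.$$
This linear program uses $2n$ copies of (3). Under Theorem 3(ii), its value is at least $1-\varepsilon$ times the global optimum of the bilinear problem. It returns an invariant polytope with at most $2nM$ vertices that contains the ball.

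For a controllable plant with rational data, $\ln\kappa$ can be taken polynomial in the bit length. Indeed, Cramer's rule bounds a right inverse of the controllability matrix, the outer radius of $X$ and the reciprocal of the inner radius of $Z$. The program can therefore be solved in time polynomial in the bit length, $N$ and $\sigma/\varepsilon$.

Uncontrollable plants can be treated by adding a small robust invariant set.

**Proposition 5.** Assume $-Z\subseteq\sigma Z$ and $\kappa\ge1$. Suppose $0\in\mathcal E\subseteq X$, and that each $y\in\mathcal E$ has an input $u_y\in U$ with $Ay+Bu_y-\kappa^{-1}X\subseteq\mathcal E$. Let $\mathcal K'$ be the set of Theorem 3(ii) for the plant
$$x^+=Ax+Bu+v,\qquad v\in(\varepsilon/\kappa)X,$$
which lies in $\mathcal C(\kappa/\varepsilon,\sigma)$. Then $(1-\varepsilon)\mathcal K'+\varepsilon\mathcal E$ is controlled invariant for (1). It contains $(1-\varepsilon)^2S$ for every controlled invariant polytope $S$ of (1) with at most $N$ vertices.

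For a stabilizable plant, a small Lyapunov ellipsoid serves as $\mathcal E$ for some finite $\kappa$.

## VI. Examples

### A. Eventually periodic trajectories

Let $\kappa\ge8$, $X=U=[-1,1]$ and
$$x^+=-(1-4/\kappa)x+u/\kappa.$$
This plant lies in $\mathcal C(\kappa,1)$, and the zero input shows that $1\in\mathcal F_4$.

The amplitude $b$ of an admissible periodic trajectory satisfies $b\le(1-4/\kappa)b+1/\kappa$, so $b\le1/4$. Every admissible step satisfies $|x^+|\ge|x|-5/\kappa$. A trajectory from $1-\varepsilon$ therefore needs at least $\kappa/20$ steps to become periodic.

Equilibrium terminal constraints, periodic terminal constraints and the hierarchy of [3] thus need length $\Omega(\kappa)$ here. For fixed $\varepsilon$, program (3) needs $O(\ln^2\kappa)$ pairs.

### B. The plants behind the lower bound

Identify $\mathbb R^2$ with $\mathbb C$, and let $N\ge16$ and $\alpha=4\pi/N$. Take a root of unity $\omega$ of order $q\in(N/2,N]$ and a number $0<r\le N^{-5}$. Define
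$$x^+=\mu x+u/\kappa,\qquad\mu=\omega\,\frac{1-s}{1+s},\qquad s=re^{i(\pi/2-\alpha)}, \tag{5}$$
with $X=U=[-1,1]^2$. This plant lies in $\mathcal C(\kappa,1)$, and $|\mu|<1$. We show that the zero input gives $1\in\mathcal F_N$.

For $t\le N$ we have $|\mu^t-\omega^t|\le2Nr$. Summing a geometric series also gives $\mu^q-1=-2qs(1+\vartheta)$ with $|\vartheta|\le2Nr$.

Consider the triangle with vertices $1$ and $e^{\pm2\pi i/q}$. Its edges from $1$ have length at least $4/N$ and directions $\pi/2+\pi/q$ and $3\pi/2-\pi/q$. The direction $3\pi/2-\alpha$ of $-s$ lies between them with margin at least $2\pi/N$.

Replace the vertices $e^{\pm2\pi i/q}$ by the corresponding powers $\mu^t$, where $0<t<q$. The edge directions change by at most $N^{-3}$, so $\mu^q$ lies strictly inside the angle at $1$. Both new vertices have real part at most $1-N^{-2}$, whereas $\operatorname{Re}\mu^q\ge1-2N^{-4}$. Hence $\mu^q$ is interior to the new triangle. Multiplying by $\mu^{N-q}$ proves the claim.

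## VII. Conclusion

For controllable plants with the origin interior to the constraints, the bilinear certificate of [1] can be replaced by linear constraints at the price of a factor $1-\varepsilon$ and the size (4). The same constraints cover every invariant polytope with $N$ vertices. In the range of Theorem 1, a plant-independent parametrization needs $\Theta(N^3\ln^2\kappa)$ basis sequences. We do not know whether a stochastic matrix of that order suffices, or whether the additional factor $N$ in (4) is necessary.

## VIII. Auxiliary Results

### A. Correcting approximate dynamics

For matrices with columns indexed by $t\ge0$, the *shift* is the stochastic matrix given by $Qe_t=e_{t+1}$.

**Lemma 1.** Consider a plant in $\mathcal C(\kappa,\sigma)$ and a solution $(Y,P)$ of (2). Let $Q$ be a finite stochastic matrix or the shift, and let $G$ be real with $\|GQ-PG\|\le\eta$. There are matrices $Y_0,\dots,Y_{n-1}$ such that
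$$\Delta=\sum_{j=0}^{n-1}Y_j(GQ-PG)Q^{n-1-j}$$
has its columns in $n\kappa\sigma\eta Z$, and $W=YG+\Delta$ satisfies $FW=EWQ$.

### B. Stochastic matrices

In Lemmas 2–4, $P$ is any stochastic matrix of order $N\ge4$. Let $\Omega$ be the set of roots of unity of order at most $2N$, so $|\Omega|\le4N^2$. Let $d(\theta)$ be the angular distance from $e^{i\theta}$ to $\Omega$. Put
$$R=20N,\qquad a=\frac1{200RN^2}.$$

**Lemma 2.** If $d(\theta)>0$, then $\|(e^{i\theta}I-P)^{-1}\|\le R/d(\theta)$. An eigenvalue with argument $\theta$ has modulus at most $e^{-d(\theta)/(4R)}$. For real $t\ge1$, we have $\|(\zeta I-P)^{-1}\|\le2t$ on the curve
$$\Gamma_t=\left\{\exp\left(i\theta+\frac1t-\frac{d(\theta)}{4R}\right):\theta\in[0,2\pi]\right\}.$$

**Lemma 3.** There is an integer $T_0\le CN^4\ln N$, depending only on $N$, and a decomposition $I=\Pi_0+\sum_{\omega\in\Omega}\Pi_\omega$ into spectral projections of $P$, with $\Pi_{\bar\omega}=\overline{\Pi_\omega}$, such that the following holds. For integers $t\ge T_0$, $1\le q\le2N$, $j\ge1$ and every vector $y$,
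$$\|P^t\Pi_0\|\le e^{-at/2}, \tag{6}$$
$$\|P^t(P^q-I)^j\Pi_\omega\|\le CN\,(200qNj/t)^j\quad\text{if }\omega^q=1, \tag{7}$$
$$\|P^t\Pi_\omega y\|\le CN^2\,\|(P^q-I)y\|\quad\text{if }\omega^q\ne1. \tag{8}$$

**Lemma 4.** Let $0<\beta<1$. There is an integer $T_1\le CN^7\beta^{-2}\ln(4/\beta)$, depending only on $N$ and $\beta$, such that every probability vector $y$ admits a decomposition
$$P^{T_1}y=\sum_{q=1}^N\nu_q,\qquad\nu_q\ge0,\qquad\sum_{q=1}^N\|(P^q-I)\nu_q\|\le\beta.$$

### C. Growing steps

Let $h_k,p_k$ be as in Section III-B, and put $t_k=\sum_{i<k}h_i$.

**Lemma 5.** Let $H$ be stochastic, $y$ real, and $c_0,c_1\ge1$. Assume $K\ge4e^6c_1^2(J+1)$ and
$$\|H^t(H-I)^jy\|\le c_0\left(\frac{c_1j}{t+K}\right)^j\qquad(t\ge0,\ j\ge1).$$
Then there are real vectors $g_0=y,g_1,\dots,g_{KJ}$ such that, for all $0\le k\le KJ$,
$$\|g_k-H^{t_k}y\|\le Cc_0c_1^2/K,\qquad\|Hg_k-(1-p_k)g_k-p_kg_{k+1}\|\le c_02^{-J}.$$

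## IX. Proofs

**Proof of Lemma 1.** Apply Definition 1 to each column of $\kappa^{-1}EY$ and rescale. This gives matrices $Y_j$ with columns in $\kappa Z$ such that
$$EY_0=0,\qquad FY_j=EY_{j+1}\ \ (j<n-1),\qquad FY_{n-1}=EY.$$
Telescoping gives $F\Delta-E\Delta Q=EY(GQ-PG)$. This cancels $FYG-EYGQ=EY(PG-GQ)$. The bound on the columns follows from $\|Q\|=1$ and from $Y_jg\in\kappa\sigma\|g\|Z$ for real $g$. ∎

**Proof of Lemma 2.** Let $f\in\mathbb C^N$ have $\|f\|_\infty=1$, and put $\gamma=\|P^\top f-e^{i\theta}f\|_\infty$. By duality, the first assertion amounts to $\gamma\ge d/R$, where $d=d(\theta)>0$.

Dirichlet's approximation theorem gives $1\le q\le2N$ and $\phi\equiv q\theta\pmod{2\pi}$ with $|\phi|\le\pi/N$. By the definition of $d$, we have $|\phi|\ge qd$. Define $h(\alpha)=\max_j\operatorname{Re}(e^{i\alpha}f_j)$. The matrix $(P^\top)^q$ averages coordinates, and $\|(P^\top)^qf-e^{i\phi}f\|_\infty\le q\gamma$. Therefore
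$$h(\alpha+\phi)-h(\alpha)\le q\gamma. \tag{9}$$

Suppose first that $h(\alpha_0)<1/2$ for some $\alpha_0$. Within $2\pi/|\phi|$ steps of size $\phi$ from $\alpha_0$, we come within $\pi/8$ of a maximizer of $h$. There $h\ge\cos(\pi/8)>0.9$. Hence $0.4\le2\pi q\gamma/|\phi|$, which gives $\gamma\ge d/16$.

Now suppose $h\ge1/2$ everywhere. The circle splits into at most $N$ arcs, of lengths $\ell_j\le\pi$, on each of which one vertex of $\operatorname{ch}\{f_1,\dots,f_N\}$ attains the maximum. On a subarc of length $\ell_j'=\max(\ell_j-|\phi|,0)$, the left side of (9) is a sinusoid of amplitude at least $|\phi|/\pi$.

The integral of $|\sin|$ over an interval of length $\ell\le\pi$ is at least $2\ell^2/\pi^2$. Also $\sum\ell_j'\ge\pi$, so $\sum(\ell_j')^2\ge\pi^2/N$. Since the left side of (9) has mean zero,
$$\frac{2|\phi|}{\pi N}\le\int_0^{2\pi}|h(\alpha+\phi)-h(\alpha)|\,d\alpha\le4\pi q\gamma.$$
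Thus $\gamma\ge d/(2\pi^2N)\ge d/R$.

A Neumann series now bounds the resolvent by $2R/d$ at $e^{-\xi+i\theta}$ whenever $|\xi|\le d/(4R)$. This proves the eigenvalue assertion, and the bound on $\Gamma_t$ where $d\ge2R/t$. On the rest of $\Gamma_t$ we have $|\zeta|\ge e^{1/(2t)}$, so the resolvent norm is at most $1/(|\zeta|-1)\le2t$. ∎

**Proof of Lemma 3.** Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $P$. Choose $\xi_0\in[a,2a]$ such that $e^{-\xi_0}$ is at distance at least $a/(4N)$ from every $|\mu_j|$. By the Cayley–Hamilton theorem,
$$(\zeta I-P)^{-1}=\sum_{k=1}^N\frac{\prod_{j<k}(P-\mu_jI)}{\prod_{j\le k}(\zeta-\mu_j)}.$$
The resolvent norm on $|\zeta|=e^{-\xi_0}$ is therefore at most $\Lambda=N(8N/a)^N$. Put $T_0=\lceil(2/a)\ln\Lambda\rceil$, and let $\Pi_0$ be the spectral projection for the eigenvalues inside this circle. Cauchy's formula gives (6).

For $\omega\in\Omega$ and $t\ge T_0$, consider the region
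$$D_\omega=\left\{\omega e^{-\xi+i\vartheta}:\ \frac{|\vartheta|}{4R}-\frac1t\le\xi\le\xi_0\right\}.$$
Here $|\vartheta|\le12Ra<\pi/(4N^2)$, while distinct elements of $\Omega$ have angular distance at least $\pi/(2N^2)$. The regions are thus disjoint, and each is bounded by two arcs of $\Gamma_t$ and one arc of the inner circle. By Lemma 2, their interiors contain all remaining eigenvalues. Let $\Pi_\omega$ be the projection for those in $D_\omega$. It does not depend on $t$.

On $D_\omega$, put $v=t\xi+2$. Then $1\le v\le4at$, $|\zeta|^t=e^{2-v}$ and $|\xi|+|\vartheta|\le5Rv/t$. Hence
$$|\zeta^q-\omega^q|\le10qRv/t\le0.4/N. \tag{10}$$
On the arcs of $\Gamma_t$, the resolvent norm is at most $2t$ and $|d\zeta|\le10R\,|dv|/t$. On the inner arc, $\Lambda e^{-v/2}\le1$. For $\psi$ holomorphic near $D_\omega$, Cauchy's formula therefore gives
$$\|P^t\psi(P)\Pi_\omega\|\le CN\max_{\partial D_\omega}|\psi|e^{-v/2}.$$

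If $\omega^q=1$, take $\psi=(\zeta^q-1)^j$. Then (10) and $v^je^{-v/2}\le j^j$ give (7). If $\omega^q\ne1$, then $|\omega^q-1|\ge2/N$. By (10), $\psi=(\zeta^q-1)^{-1}$ is bounded by $N$ on $D_\omega$, which gives (8). ∎

**Proof of Lemma 4.** Let $\tau$ be the least multiple of $N$ with $\tau\ge4N^5/\beta^2$. For $1\le q\le N$, let $D_q$ be the diagonal part of $P^q$, and put
$$M_q=\frac1{N\tau}\sum_{t=0}^{\tau-1}P^{\tau-t}D_qP^t,\qquad M_0=P^\tau-\sum_{q=1}^NM_q.$$
All these matrices are nonnegative, because $\sum_qD_q\le NI$.

Run the Markov chain $(s_t)$ from any probability vector $y$. Then
$$\|M_qy\|=\frac1{N\tau}\sum_{t<\tau}\Pr(s_t=s_{t+q}).$$
Each of the $\tau/N$ time windows $[lN,(l+1)N]$ contains a repeated state. Thus $\sum_{q\ge1}\|M_qy\|\ge N^{-2}$, and so $\|M_0\|\le1-N^{-2}$.

Put $\chi_t=(P^q)_{s_ts_t}-\mathbf 1\{s_t=s_{t+q}\}$. The Markov property gives
$$N\tau\,(P^q-I)M_qy=\mathbb E\Big[\sum_{t<\tau}\chi_t\,e_{s_{\tau+q}}\Big].$$
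Each $\chi_t$ has conditional mean zero given the path up to time $t$, and variance at most $1/4$. It is determined by the path up to time $t+q$. Terms at distance at least $q$ are therefore orthogonal, and $\mathbb E(\sum_t\chi_t)^2\le N\tau$. It follows that
$$\sum_{q=1}^N\|(P^q-I)M_qy\|\le\sqrt{N/\tau}\le\frac\beta{2N^2}. \tag{11}$$

Take $k=\lceil N^2\ln(4/\beta)\rceil$ and $T_1=k\tau$. Telescoping gives
$$P^{T_1}y=M_0^ky+\sum_{q=1}^N\sum_{i<k}P^{(k-1-i)\tau}M_qM_0^iy.$$
Let $\nu_q$ be the inner sum, and add $M_0^ky$ to $\nu_1$. By (11) and $\sum_i\|M_0^iy\|\le N^2$, the inner sums contribute at most $\beta/2$ to the required bound. The added term contributes at most $2\|M_0^ky\|\le\beta/2$. ∎

**Proof of Lemma 5.** Define
$$f_k(s)=\prod_{i<k}\frac{1+h_is}{(1+s)^{h_i}}=\sum_{i\ge0}f_{k,i}s^i.$$
Note that $f_{k,0}=1$ and $f_{k,1}=0$. Let $\phi_k$ be its Taylor polynomial of degree $J$, and set
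$$g_k=H^{t_k}\phi_k(H-I)y.$$

Fix $k$ and write $h=h_k$. We have $t_k+K\ge Kh$ and $\sum_{i\le k}h_i^2\le\frac43Kh^2$. For $|s|\le1/(2h)$ and $i\le k$,
$$|\log(1+h_is)-h_i\log(1+s)|\le2h_i^2|s|^2.$$
Thus $|f_k(s)|$ and $|f_{k+1}(s)|$ are at most $e^{3Kh^2|s|^2}$.

For $1\le j\le J+1$, put $\varrho_j=\sqrt{j/K}/h\le1/(2h)$. Cauchy's estimate gives
$$|f_{k,i}|,\ |f_{k+1,i}|\le e^{3j}\varrho_j^{-i}\qquad(i\ge0). \tag{12}$$
Writing $m_j=\|H^{t_k}(H-I)^jy\|$, the hypotheses give
$$e^{3j}\varrho_j^{-j}m_j\le c_0\big(e^3c_1\sqrt{j/K}\big)^j\le c_02^{-j}. \tag{13}$$
The first conclusion follows:
$$\|g_k-H^{t_k}y\|\le\sum_{j=2}^J|f_{k,j}|m_j\le\frac{e^6c_0c_1^2}K\sum_{j\ge2}j\,2^{2-j}.$$

For the second, let $k<KJ$. For $l\ge1$ we have
$$(1+s)^h=\sum_{i<l}\binom his^i+s^l\psi_l(s),\qquad\psi_l(s)=\sum_{b=0}^{h-l}\binom{h-1-b}{l-1}(1+s)^b,$$
where $\psi_l=0$ if $l>h$. In particular, $\|\psi_l(H-I)\|\le\binom hl\le h^l$. Since $(1+hs)f_k=(1+s)^hf_{k+1}$, all terms of degree at most $J$ cancel in
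$$(1+hs)\phi_k-(1+s)^h\phi_{k+1}=s^{J+1}\Big[hf_{k,J}-\sum_{i=0}^Jf_{k+1,i}\psi_{J+1-i}\Big].$$
By (12), the bracket at $s=H-I$ has norm at most $2e^{3(J+1)}\varrho_{J+1}^{-J-1}$. Then (13) gives
$$\|(I+h(H-I))g_k-g_{k+1}\|\le c_02^{-J}.$$
Dividing by $h\ge1$ proves the claim.

Finally, for $k=KJ$ we have $h=2^J$. Apply (12) and (13) with $j=i+1$:
$$\|(H-I)g_k\|\le\sum_{i=0}^J|f_{k,i}|m_{i+1}\le c_0\sum_{i=0}^J\varrho_{i+1}2^{-i-1}\le c_02^{-J}.$$
This completes the proof. ∎

**Proof of Theorem 1(i).**

*Step 1: A family of modes.* Put $\ell=\ln\kappa$ and $h=16\pi\alpha/\ell$, where $\alpha=4\pi/N$. In (5), use every root of unity $\omega$ of order in $(N/2,N]$ and every radius
$$r_j=N^{-5}e^{-jh},\qquad0\le j\le\ell/(16h).$$
There are between $cN^2$ and $N^2$ such roots, since the number of roots of order at most $N$ is asymptotic to $3N^2/\pi^2$. We obtain modes $\mu_1,\dots,\mu_p$ with
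$$cN^3\ell^2\le p\le N^3\ell^2.$$
From $1-|\mu|^2=4r\sin\alpha/|1+s|^2$, each mode satisfies
$$1-|\mu|^2\le4r,\qquad1-|\mu|\ge r/N\ge N^{-6}\kappa^{-1/16}\ge\kappa^{-1/8}. \tag{14}$$

*Step 2: Separation.* Write $\varrho(\mu,\mu')=|\mu-\mu'|/|1-\bar\mu\mu'|$, so that
$$\varrho^{-2}=1+\frac{(1-|\mu|^2)(1-|\mu'|^2)}{|\mu-\mu'|^2}.$$
Fix one mode. For a mode with the same root whose index $j$ differs by $k\ge1$,
$$\varrho^{-2}=1+\frac{\sin^2\alpha}{\sinh^2(kh/2)}\le1+\frac{(2\alpha/h)^2}{k^2}.$$
Each $k$ occurs at most twice. Euler's product for $\sinh$ bounds the product of these factors $\varrho^{-1}$ by $e^{2\pi\alpha/h}=\kappa^{1/8}$.

Modes with different roots are at distance at least $3/N^2$. If their radii are $r,r'$, then (14) gives $\ln\varrho^{-1}\le N^4rr'$. These terms sum to at most $N^{-4}(1+1/h)\le\ell/8$. Hence, for every $i$,
$$\prod_{j\ne i}\varrho(\mu_i,\mu_j)\ge\kappa^{-1/4}. \tag{15}$$

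*Step 3: Sequences that $\mathcal L$ must contain.* By Section VI-B, $1\in\mathcal F_N$ for each plant (5). By (14), every admissible trajectory from $1-\varepsilon$ satisfies $|x_t-(1-\varepsilon)\mu^t|\le\sqrt2\,\kappa^{-7/8}$. If states must lie in $\mathcal L$, its complexification therefore contains sequences $\xi^1,\dots,\xi^p$ with
$$|\xi^i_t-(1-\varepsilon)\mu_i^t|\le3\kappa^{-7/8}\qquad(t\ge0). \tag{16}$$

For the statement about inputs, append to (5) the equation
$$y^+=\kappa(v-x),\qquad y\in[-1,1]^2,\quad v\in[-2,2]^2.$$
The enlarged plant lies in $\mathcal C(\kappa,1)$. Since $\mu^N$ is interior to the hull of the earlier powers, we can write $\mu^N=\sum_{t<N}\lambda_t\mu^t$ with strictly positive convex weights. Choose $y_0,\dots,y_{N-1}\in[-1,1]^2$ so that the points $(\mu^t,y_t)$ affinely span $\mathbb R^4$, and put $y_N=\sum_t\lambda_ty_t$.

The inputs $u_t=0$ and $v_t=\mu^t+y_{t+1}/\kappa$ then show that $(1,y_0)\in\mathcal F_N$. Every admissible infinite trajectory has $|v_t-x_t|\le\sqrt2/\kappa$. The input $v$ thus supplies sequences satisfying (16).

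*Step 4: Independence.* Suppose $\dim\mathcal L<p$. After relabeling, $\sum_ic_i\xi^i=0$ with $|c_1|=\max_i|c_i|=1$. By (16),
$$\Big|\sum_ic_i\mu_i^t\Big|\le6p\kappa^{-7/8}\qquad(t\ge0).$$
Define
$$b(\zeta)=\prod_{i\ge2}\frac{\zeta-\mu_i}{1-\bar\mu_i\zeta}=\sum_{t\ge0}b_t\zeta^t.$$
Hardy's inequality [14] states that $\sum_t|f_t|/(t+1)\le\pi\|f\|_{H^1}$ for $f=\sum_tf_t\zeta^t\in H^1$. The mean of $|b'|$ on the unit circle is $p-1$. Applying the inequality to $b'$ gives $\sum_t|b_t|\le\pi p$. With (15), we obtain
$$\kappa^{-1/4}\le|b(\mu_1)|=\Big|\sum_tb_t\sum_ic_i\mu_i^t\Big|\le20p^2\kappa^{-7/8}.$$
This is impossible, because $p\le\kappa^{0.03}\ln^2\kappa$ and $\kappa\ge16^{100}$. Hence $\dim\mathcal L\ge p$. ∎

**Proof of Theorem 1(ii).** Put $\eta=\varepsilon/(5N\kappa\sigma)$ and $\rho=e^{-2\eta}$. Let $\varphi$ be the monic real polynomial with zeros
$$\omega(1-2^{-j}),\qquad\omega\in\Omega,\quad0\le j\le\log_2(8/\eta),$$
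each repeated $k$ times. Put $\varphi^*(\zeta)=\zeta^{\deg\varphi}\varphi(1/\zeta)$ and $b=\varphi/\varphi^*$. Then $b$ is a Blaschke product with $b(0)=0$.

*Step 1: The matrix $b(\rho P)$ is small.* Let $\zeta\in\rho\Gamma_{1/\eta}$ have argument $\theta$, and let $\omega\in\Omega$ be nearest in angle. Since $|\zeta|=e^{-\eta-d(\theta)/(4R)}$,
$$\eta/2\le|\zeta-\omega|\le9R(1-|\zeta|).$$
Choose $j$ with $|\zeta-\omega|/4<2^{-j}\le|\zeta-\omega|/2$. For the zero $\mu=\omega(1-2^{-j})$, we have $|1-\bar\mu\zeta|\le\frac32|\zeta-\omega|$. Thus
$$1-\left|\frac{\zeta-\mu}{1-\bar\mu\zeta}\right|^2=\frac{(1-|\zeta|^2)(1-|\mu|^2)}{|1-\bar\mu\zeta|^2}\ge\frac1{81R}.$$
Lemma 2 and Cauchy's formula give $\|b(\rho P)\|\le C\eta^{-1}e^{-k/(162R)}$ for every stochastic $P$ of order $N$. Choose $k=O(N\ln(1/\eta))$ to make this at most $\eta^2$.

Let $\mathcal L$ be the solution space of the linear recurrence with characteristic polynomial $\zeta^N\varphi(\zeta)$. It is shift-invariant and has dimension $O(N^3\ln^2(1/\eta))$.

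*Step 2: A trajectory in $\mathcal L$.* Let $x\in\mathcal F_N$. Then $n<N$, and $x=EYe_1$ for a solution of (2). Put $g_t=P^te_1$ for $t<n$, and define the later vectors by
$$\sum_{t\ge0}g_{n+t}s^t=\big(I-b(s)b(\rho P)\big)(I-s\rho P)^{-1}P^ne_1.$$
The polynomial $\varphi^*(s)\varphi^*(\zeta)-\varphi(s)\varphi(\zeta)$ is divisible by $1-s\zeta$. Each coordinate of the right side is therefore a polynomial of degree less than $\deg\varphi$, divided by $\varphi^*(s)$. Hence the rows of $G=[g_0\ g_1\ \cdots]$ lie in $\mathcal L$.

The Taylor coefficients of $b$ have modulus at most one, so
$$\|g_{n+t}-\rho^tP^{n+t}e_1\|\le\frac{\eta^2}{1-\rho}\le\eta.$$
With $Q$ the shift, this gives $\|GQ-PG\|\le4\eta$. The first $n$ columns of $GQ-PG$ vanish, because $b(0)=0$ gives $g_n=P^ne_1$.

Lemma 1 now produces an exact trajectory $W$ from $x$ whose rows lie in $\mathcal L$. Its columns lie in $(1+\sigma\eta+4n\kappa\sigma\eta)Z\subseteq(1+\varepsilon)Z$. Thus $(1-\varepsilon)W$ is the required trajectory. ∎

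**Proof of Corollary 2.** Write $(1-\varepsilon)x=EW\lambda$ with $\lambda$ a probability vector. Then $z_t=WQ^t\lambda$ is an admissible trajectory. Its coordinates satisfy the recurrence given by the characteristic polynomial of $Q$, whose solution space has dimension $M$. Apply Theorem 1(i). ∎

**Proof of Theorem 3.** Let $W^q$ be the matrix with columns $z^q_{k,r}$. The equations in (3b)–(3c) read $FW^q=EW^qQ_q$ for a fixed stochastic matrix $Q_q$.

(i) Convexity follows from linearity. Given a solution, replace the initial trajectory by $z_1,\dots,z_{T-1},\sum_qz^q_{0,0}$, and replace each $W^q$ by $W^qQ_q$. This is a solution starting at $x_1$, so $\mathcal K$ is controlled invariant.

Now take the points $x_t$ with $t<T$, and the points $x^q_{k,r}/w_q$ with $r<q$ and $w_q>0$. Branches with $w_q=0$ vanish. By (3), each of these points has an admissible successor in their convex hull, so the hull is controlled invariant.

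(ii) Write $S=\operatorname{ch}(EY)$ as in (2). By convexity, it suffices to show that $(1-\varepsilon)EYe_i\in\mathcal K$ for each $i$.

*Step 1: Parameters.* With a sufficiently large absolute constant $C_*$, put
$$\delta=\frac\varepsilon{4N\sigma},\qquad\eta=\frac\delta{n\kappa^2},\qquad\beta=\frac\delta{C_*N^4},$$
$$J=\lceil\log_2(C_*N^2/\eta)\rceil,\qquad K=\lceil C_*(N^2J+N^4/\delta)\rceil.$$
Let $T=T_1+T_2$, where $T_1$ comes from Lemma 4 and
$$T_2=\max\{n,\ T_0,\ 2NK,\ \lceil(2/a)\ln(3/\eta)\rceil\}.$$
Then $J=O(L)$, $K=O(N^2L+N^5\sigma/\varepsilon)$ and $T_1=O(N^{17}(\sigma/\varepsilon)^2L)$. These estimates give (4).

*Step 2: Assigning modes to branches.* Decompose $P^{T_1}e_i=\sum_q\nu_q$ by Lemma 4, and put $\nu_q=0$ for $q>N$. Assign the vector $P^{T_2}\Pi_\omega\nu_{q'}$ to branch $q'$ if $\omega^{q'}=1$. Otherwise assign it to the branch indexed by the order of $\omega$. Let $y_q$ be the sum assigned to branch $q$. It is real by conjugation symmetry.

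By (6), (8) and Lemma 4,
$$\Big\|\sum_qy_q-P^Te_i\Big\|\le\eta,\qquad\|y_q-P^{T_2}\nu_q\|\le\frac\eta3+CN^4\beta\le\frac{2\delta}3. \tag{17}$$
Moreover, $y_q$ is a sum of at most $2N$ vectors $P^{T_2}\Pi_\omega y$ with $\omega^q=1$ and $\|y\|\le1$. Since $T_2\ge qK$, estimate (7) gives
$$\|P^{qt}(P^q-I)^jy_q\|\le CN^2\left(\frac{200Nj}{t+K}\right)^j.$$

*Step 3: Building the branches.* Apply Lemma 5 to $y_q$ with $H=P^q$, $c_0=CN^2$ and $c_1=200N$. Let $G^q$ have columns $P^rg_k$, for $0\le k\le KJ$ and $0\le r<q$. Then $\|G^qQ_q-PG^q\|\le\eta$.

By (17) and the choice of $K$, each column is within $\delta$ of the nonnegative vector $P^{T_2+qt_k+r}\nu_q$, whose norm is $\|\nu_q\|$. Lemma 1 gives $W^q=YG^q+\Delta^q$ satisfying $FW^q=EW^qQ_q$. Its columns lie in
$$(\|\nu_q\|+\sigma\delta+n\kappa\sigma\eta)Z\subseteq\tilde w_qZ,\qquad\tilde w_q:=\|\nu_q\|+\frac\varepsilon{2N}.$$
Note that $\sum_q\tilde w_q=1+\varepsilon$.

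*Step 4: Joining the branches.* Start with $z_t=YP^te_i$ for $t<T$. By (17) and Lemma 1, the discrepancy in (3d) satisfies
$$\sum_qx^q_{0,0}-EYP^Te_i\in(\sigma\eta+2Nn\kappa\sigma\eta)X\subseteq(\varepsilon/\kappa)X.$$
By Definition 1, it is reached from the origin by a trajectory of $n$ steps in $\varepsilon Z$. Add that trajectory to the last $n$ steps. The initial state is unchanged, the junction equation now holds, and every $z_t$ lies in $(1+\varepsilon)Z$.

Finally, multiply all states and inputs by $1-\varepsilon$ and put $w_q=\tilde w_q/(1+\varepsilon)$. This solves (3) with $x_0=(1-\varepsilon)EYe_i$. ∎

**Proof of Proposition 4.** The shift in the proof of Theorem 3(i) turns any solution into a solution at the next state. Each point of $\mathcal F_N$ lies in a controlled invariant polytope with at most $N$ vertices. Theorem 3(ii) and the convexity of $\mathcal K$ give the stated region. ∎

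**Proof of Proposition 5.** Let $x\in\mathcal K'$ have a successor $x^+\in\mathcal K'$ under the input $(u,v)$, and let $y\in\mathcal E$. In (1), the input $(1-\varepsilon)u+\varepsilon u_y\in U$ sends $(1-\varepsilon)x+\varepsilon y\in X$ to
$$(1-\varepsilon)x^++\varepsilon\Big(Ay+Bu_y-\frac{1-\varepsilon}\varepsilon v\Big)\in(1-\varepsilon)\mathcal K'+\varepsilon\mathcal E.$$
A controlled invariant set of (1) remains so for the enlarged plant. Hence $(1-\varepsilon)S\subseteq\mathcal K'$, and $0\in\mathcal E$ gives the inclusion. ∎
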